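# AN ECKART–YOUNG THEOREM IN THE ENTRYWISE ℓ₁ NORM FOR RANDOM SINGULAR VECTORS, EVERY SPECTRUM AND NEARLY LINEAR RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entrywise $\ell_1$ distance from an $M\times N$ matrix to the variety of matrices of rank at most $r$ is determined asymptotically when the left and right singular vectors are independent and Haar distributed. Let $n=\min(M,N)$. It is proved that the truncated singular value decomposition attains this distance up to a factor tending to one in probability, uniformly over all singular values, whenever $r=o(n/\log^9 n)$. The statement fails for ranks proportional to $n$, so this range is optimal up to the logarithmic factor. For a fixed rank and a fixed square-summable spectrum with $\sigma_{r+1}>0$, a converse is also proved: every $\ell_1$ minimizer is asymptotically optimal in Frobenius norm. In this regime, the converse explains a numerical observation of Hosseini and Uschmajew.

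## 1. Introduction

We study the nonsmooth problem

$$
\min_{X\in\mathcal M_{\le r}}\|A-X\|_1,\qquad \mathcal M_{\le r}=\{X\in\mathbb R^{M\times N}:\operatorname{rank}X\le r\}, \tag{1.1}
$$

where $\|\cdot\|_1$ is the mean absolute value of the entries. Hosseini and Uschmajew [12] used (1.1) to test their gradient sampling method on algebraic varieties, taking matrices with prescribed singular values and random singular vectors. They found that the computed approximations were almost optimal in *Frobenius* norm, even without outliers, and left this unexplained [12, Sec. 4.2.2]. This raises the question whether the truncated singular value decomposition (SVD) $A_r$ solves (1.1) for such matrices, and for which spectra and ranks.

For general matrices it does not. If $A=\begin{pmatrix}3&1\\1&3\end{pmatrix}$ and $r=1$, then $A_r$ has error $1$, while changing the last entry to $1/3$ gives error $2/3$. Replacing entries by constant blocks gives perfectly incoherent examples of any even size.

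Problem (1.1) is NP-hard already for $r=1$ [7]. It can be approximated within a factor $\operatorname{poly}(r,\log MN)$ in polynomial time [16], and within $1+\eta$ in time $(MN)^{\operatorname{poly}(r/\eta)}$ [1]. An average-case result for low-rank matrices with independent entrywise noise, allowing a larger output rank, is given in [17]. The recovery results of [2, 9] concern an exactly low-rank matrix with sparse corruptions. Malykhin [14] bounds average Kolmogorov widths in $\ell_1$ up to constant factors, under independence-type assumptions on the coordinates. These results do not determine the value of (1.1) for a general spectrum, where the entries of $A-A_r$ can be strongly dependent.

We consider

$$
A=\sqrt{MN}\,U\Sigma V^T,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad n=\min(M,N). \tag{1.2}
$$

Here $\sigma_1\ge\dots\ge\sigma_n\ge0$ are arbitrary, and $U,V$ are independent Haar distributed matrices with $n$ orthonormal columns. Our main result (Theorem 3.1) says that, for $r=o(n/\log^9n)$, both the value of (1.1) and $\|A-A_r\|_1$ are asymptotic in probability to

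$$
\omega=\mathbb E\Big|\sum_{k>r}\sigma_kg_kh_k\Big|, \tag{1.3}
$$

where the $g_k,h_k$ are independent standard Gaussians. No spectral gap, decay rate or bound on the condition number is assumed. Theorem 4.1 gives the converse observed in [12], for fixed rank and spectrum.

The proof has two parts. The first is a sharp inequality for approximating a Gaussian vector from a *fixed* subspace. It uses Eldan's stochastic localization [5], with directions chosen to preserve prescribed integrals as in [6]. Related ideas occur in work on waist inequalities [11, 13].

The second part deals with the dependence of the optimal subspace on $A$. A direct union bound is too expensive, because $\mathcal M_{\le r}$ has about $r(M+N)$ parameters, while $A-A_r$ may have only $M+N$. We show that every competitive subspace is a small perturbation of one with far fewer parameters. This combines a finite-sample analogue of Pisier's $K$-convexity estimate [15], a volume argument in the style of Gluskin [8], and a greedy selection as in [4].

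**Outline.** Section 2 contains notation and the localization lemma. The main theorem is proved in Section 3. Section 4 treats the Frobenius error of minimizers.

## 2. Prerequisites

For vectors and matrices, $\|\cdot\|_p$ is the entrywise $p$-norm normalized by the number of entries. The Euclidean norm $|\cdot|$ and the norms $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ are not normalized. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $x_{>r}$ for $x$ with its first $r$ coordinates set to zero, and $A_r$ for (1.2) with $\sigma_k$ set to zero for $k>r$. Put

$$
d_r(Z)=\min_{\operatorname{rank}X\le r}\|Z-X\|_1,\qquad \tau^2=\sum_{k>r}\sigma_k^2,\qquad \beta=\sqrt{2/\pi}.
$$

Then $\|A-A_r\|_2=\tau$ and $\omega=\beta\,\mathbb E|(\Sigma g)_{>r}|$. Jensen's inequality gives $\beta^2\tau\le\omega\le\tau$.

### 2.1. Gaussian matrices and a mixed norm

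A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Kt$ with probability at most $e^{-t^2/2}$. For a standard Gaussian $p\times d$ matrix $\Gamma$ and a fixed matrix $D$, the Chevet–Gordon inequalities [3, 10] give

$$
\mathbb E\|\Gamma D\|_{\rm op}\le\sqrt p\,\|D\|_{\rm op}+\|D\|_F,\qquad
\mathbb E\min_{|y|=1}\|\Gamma y\|_1\ge\beta-\sqrt{d/p}. \tag{2.1}
$$

If $d\le p$ and $S=(\Gamma^T\Gamma/p)^{1/2}$, then $p^{-1/2}\Gamma S^{-1}$ is Haar distributed, and by [3],

$$
\mathbb P\big(\|S-I\|_{\rm op}>(\sqrt d+t)/\sqrt p\big)\le2e^{-t^2/2}. \tag{2.2}
$$

For a matrix $L$ with rows $L_1,\dots,L_l$, let $\|L\|_{1,2}=l^{-1}\sum_j|L_j|$. If $W$ has rows $w_1,\dots,w_p$, then

$$
\frac1p\sum_i\|Lw_i\|_1\le p^{-1/2}\|W\|_{\rm op}\|L\|_{1,2}. \tag{2.3}
$$

Moreover, for each $k\ge1$ there is a subspace of codimension at most $k$ on which

$$
\|Lu\|_1\le k^{-1/2}\|L\|_{1,2}|u|. \tag{2.4}
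$$

Indeed, Cauchy–Schwarz gives $\|Lu\|_1^2\le\|L\|_{1,2}\,u^TKu$, where $K=l^{-1}\sum_{L_j\ne0}L_jL_j^T/|L_j|$ has trace $\|L\|_{1,2}$.

### 2.2. Approximation from a fixed subspace

Let $T$ be a bounded linear map from $\ell_2$ into a normed space, and let $E$ be a subspace of that space with $\dim E\le r$. Put $q(y)=\operatorname{dist}(Ty,E)$.

Fix a Euclidean norm on $E$, and let $\alpha(y)$ be the best approximation to $Ty$ that is shortest in this norm. The map $\alpha$ is odd and satisfies $\|\alpha(y)\|\le2\|Ty\|$. It is Borel measurable, being a pointwise limit of quadratically regularized minimizers.

**Lemma 2.1.** *Let $x\sim N(0,D^2)$, where $D$ is diagonal with nonnegative, nonincreasing, square-summable entries, the first $d\ge r+1$ of which are equal. Let $m\in\mathbb R^d$ satisfy $\mathbb E\alpha(m+x)=0$; in particular, $m=0$ is allowed. For every $\varepsilon>0$ there is a random pair $(z,\Theta)$, with $0\preceq\Theta\preceq D^2$, such that*

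(i) *$N(m,D^2)=\mathbb E\,N(z,\Theta)$, and the eigenvalues of $\Theta$ beyond the largest $r$ sum to at most $\varepsilon$;*

(ii) $\mathbb Eq(m+x)\ge\mathbb E\|Tz\|-\varepsilon$;

(iii) $\mathbb E|z|\ge\mathbb E\big||m|e_{r+1}+x_{>r}\big|-\sqrt\varepsilon$.

*Proof.* Approximate $\alpha$ within $\varepsilon/3$ in $L_1(N(m,D^2))$ by a smooth, compactly supported, $E$-valued function $\tilde\alpha$ of finitely many coordinates. Fix $\vartheta>0$ and start from $(z_0,\Theta_0)=(m,D^2)$.

Suppose that $\Theta_i$ has at least $r+1$ eigenvalues of size at least $\vartheta$. The averaged derivative $J_i=\int\tilde\alpha'\,dN(z_i,\Theta_i)$ has rank at most $r$. We can therefore choose, measurably, a unit vector $v\in\ker J_i$ in the span of the corresponding eigenvectors. With a fresh standard Gaussian $\gamma$, set

$$
z_{i+1}=z_i+\sqrt\vartheta\,\gamma v,\qquad \Theta_{i+1}=\Theta_i-\vartheta vv^T\succeq0.
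$$

The process stops at a pair $(z,\Theta)$ after at most $\|D\|_F^2/\vartheta$ steps. Every step preserves the average of the Gaussian measures. The eigenvalue sum in (i) is at most $\sum_k\min(\vartheta,D_{kk}^2)$. Hence (i) holds for small $\vartheta$.

The sequence $Y_i=\int\tilde\alpha\,dN(z_i,\Theta_i)$ is a martingale. Given the past, $Y_{i+1}=\phi(\gamma)$, where $\mathbb E\phi'(\gamma)=\sqrt\vartheta J_iv=0$ and $|\phi''|\le K\vartheta$, with $K$ depending only on $\tilde\alpha$. Two applications of the Gaussian Poincaré inequality bound the conditional variance by $K^2\vartheta^2$. The total variance is thus $O(\vartheta)$. Since $\|Y_0\|\le\varepsilon/3$, for small $\vartheta$ we get

$$
\mathbb E\Big\|\int\alpha\,dN(z,\Theta)\Big\|\le\varepsilon .
$$

Integrating $Ty=(Ty-\alpha(y))+\alpha(y)$ against $N(z,\Theta)$ and taking norms proves (ii).

For $s>0$, symmetry and (i) give

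$$
\int e^{-s|y|^2}dN(z,\Theta)\ge e^{-s|z|^2}\det(I+2s\Theta)^{-1/2}
\ge e^{-s(|z|^2+\varepsilon)}(1+2sD_{11}^2)^{-r/2}.
$$

Average this inequality, and rotate $m$ to $|m|e_{r+1}$ within $\mathbb R^d$. The factors from the first $r$ coordinates cancel, leaving

$$
\mathbb Ee^{-s(|z|^2+\varepsilon)}\le\mathbb Ee^{-s||m|e_{r+1}+x_{>r}|^2}.
$$

Now (iii) follows from $\sqrt t=(4\pi)^{-1/2}\int_0^\infty(1-e^{-st})s^{-3/2}ds$. □

## 3. The ℓ₁ distance to the low-rank variety

### 3.1. Main result

**Theorem 3.1.** *Let $A$ be given by (1.2), and let $1\le r<n$. For every choice of singular values,*

$$
\mathbb E\big|d_r(A)-\omega\big|+\mathbb E\big|\|A-A_r\|_1-\omega\big|
\le C\Big(\frac{r\log^9n}{n}\Big)^{1/8}\omega .
$$

*In particular, if $\sigma_{r+1}>0$ and $r=o(n/\log^9n)$, then $\|A-A_r\|_1/d_r(A)\to1$ in probability, uniformly in the spectrum.*

The mean error of $A_r$ is easy to compute. Let $\chi_p$ be the length of a standard Gaussian vector in $\mathbb R^p$, so that $\sqrt{p-1}\le\mathbb E\chi_p\le\sqrt p$. Independence of length and direction gives

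$$
\omega\le\mathbb E\|A-A_r\|_1=\frac{\sqrt{MN}}{\mathbb E\chi_M\,\mathbb E\chi_N}\,\omega\le\frac{\omega}{1-1/n}. \tag{3.1}
$$

**Remark 3.2.** The conclusion fails for proportional ranks. Take $M=N=n$, $\Sigma=I$ and $r/n\to t\in(0,1)$. Keeping $r$ rows of $A$ and setting the others to zero gives mean error $(1-t+o(1))\beta\sqrt n$. In contrast, $\omega\sim\sqrt{1-t}\,\beta\sqrt n$.

For the rest of this section, put

$$
\Lambda=\log n,\qquad \delta=(r\Lambda^9/n)^{1/8},\qquad l=\lceil\delta^{-4}r\Lambda\rceil .
$$

Both $d_r(A)$ and $\|A-A_r\|_1$ lie in $[0,\tau]$. We may therefore assume that $\delta$ is below a small absolute constant. Then $n$ is large, and

$$
l/n\le2\delta^4\Lambda^{-8}. \tag{3.2}
$$

By continuity and scaling, we also assume $\sigma_n>0$ and $\sigma_{r+1}=1$. Thus $1\le\tau\le\sqrt n$.

### 3.2. The structure of competitive subspaces

Call $u_1,\dots,u_p\in\mathbb R^d$ *spread* if they have the following property, where $c_0$ is a small absolute constant. For every $1\le m\le d$, every $Q\in\mathbb R^{d\times m}$ with orthonormal columns, and every choice of at most $d$ vectors $v_t\in\mathbb R^m$ with $|v_t|\le c_0m/\sqrt\Lambda$, fewer than $p/2$ of the points $Q^Tu_i$ are within distance $c_0\sqrt m$ of $\operatorname{conv}\{\pm v_t\}$.

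**Lemma 3.3.** *Let $Cd\Lambda\le p\le n\le M'$. The first $p$ rows of $\sqrt{M'}$ times a Haar $M'\times d$ matrix are spread with probability at least $1-Ce^{-cp}$.*

*Proof.* Write the rows as $S^{-1}\gamma_i$, as in (2.2). With the stated probability, $\|S\|_{\rm op}\le2$ and $|\gamma_i|\le n$ for $i\le p$. By orthonormalizing the columns of $S^{-1}Q$, a violation for these rows gives a violation for the $\gamma_i$, with $2c_0$ in place of $c_0$.

Fix $m$. At the cost of increasing the distance to $3c_0\sqrt m$, we may take $Q$ and the $v_t$ from nets with at most $n^{Cdm}$ joint choices. Fix one choice, and let $s=\lfloor m/\Lambda\rfloor$.

If $s\ge1$, every point of the convex hull is within $\max_t|v_t|/\sqrt s\le3c_0\sqrt m$ of an average of $s$ vertices. This is Maurey's argument: sample the vertices independently according to the convex weights. If $s=0$, the hull lies in the ball of radius $2c_0\sqrt m$. In either case, its $3c_0\sqrt m$-neighborhood is covered by $(2d)^s\le e^{2m}$ balls of radius $6c_0\sqrt m$.

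Each ball has Gaussian measure at most $(6c_0\sqrt e)^m$. For small $c_0$, their union has measure at most $e^{-4m}$. It contains half of the independent points $Q^T\gamma_i$ with probability at most $2^pe^{-2mp}\le e^{-mp}$. Summing over the nets and over $m$ proves the claim. □

For a subspace $E\subset\mathbb R^l$, write $q_E(y)=\min_{e\in E}\|y-e\|_1$. The next lemma replaces best approximation on a sample by a linear map.

**Lemma 3.4.** *Let $u_1,\dots,u_n\in\mathbb R^d$ be spread, where $l\le d\le n$. For every $B\in\mathbb R^{l\times d}$ and every subspace $E\subset\mathbb R^l$, there is a matrix $L$ with $\operatorname{range}(B-L)\subset E$ and*

$$
\|L\|_{1,2}\le C\Lambda^{3/2}\bar q,\qquad \bar q=\frac1n\sum_iq_E(Bu_i).
$$

*Proof.* Let $\lambda$ be the least possible value of $\|L\|_{1,2}$, and assume $\lambda>0$. By duality there is $Y\in\mathbb R^{l\times d}$, with columns in $E^\perp$ and rows satisfying $|Y_j|\le1$, such that $T=Y^TB/l$ has trace $\lambda$. The singular values $\mu_1\ge\mu_2\ge\dots$ of $T$ sum to at least $\lambda$. Hence $m\mu_m\ge\lambda/(1+\Lambda)$ for some $m$.

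Since $Y^T$ annihilates $E$,

$$
Tu_i\in q_E(Bu_i)\operatorname{conv}\{\pm Y_j\}.
$$

Let $Q$ contain the first $m$ right singular vectors of $T$. Then $Q^T=ZT$ for a matrix with $\|Z\|_{\rm op}=1/\mu_m$. At least half of the indices satisfy $q_E(Bu_i)\le2\bar q$, and for these indices $Q^Tu_i\in\operatorname{conv}\{\pm2\bar qZY_j\}$. Because the points are spread, $2\bar q/\mu_m>c_0m/\sqrt\Lambda$. The bound follows. □

This lemma will exhibit a competitive subspace as the range of $H_0-L$, where $H_0$ contains leading singular vectors. That representation may be badly conditioned in $\ell_1$. We show that the bad conditioning is confined to few directions.

**Lemma 3.5.** *Let the rows of $H_0\in\mathbb R^{l\times r}$ be spread. Suppose that $\|L\|_{1,2}\le\lambda$, where $\lambda\ge1$, and that $|u|\le l\|(H_0-L)u\|_1$ for all $u$. Then there is a subspace $F\subset\mathbb R^r$ with $\dim F\le C\Lambda\lambda^2$ such that*

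$$
\operatorname{dist}(u,F)\le C\sqrt\Lambda\,\|(H_0-L)u\|_1\qquad\text{for all }u,
$$

*where the distance is Euclidean.*

*Proof.* In the compact set $\{u:\|(H_0-L)u\|_1\le1\}$, successively choose $w_t$ at maximal distance $\rho_t$ from the span of its predecessors. Then $l\ge\rho_1\ge\rho_2\ge\dots$, and $\rho_t=0$ for $t>r$. Put

$$
m=\lceil(4\lambda/c_0)^2\rceil,\qquad \rho_*=24\sqrt\Lambda/c_0 .
$$

It suffices to show that $\rho_t\le\rho_*$ for some $t\le2m\lceil1+\log_2l\rceil$. The span of the preceding vectors then serves as $F$.

Suppose otherwise. There is then a window of $2m$ consecutive indices on which $\rho_t\in[\rho,2\rho]$, for some $\rho>\rho_*$. In particular, $2m\le r$. Let $W$ have the corresponding vectors as columns.

After projecting away the vectors chosen before this window, the singular values of $W$ have product at least $\rho^{2m}$ and sum of squares at most $8m\rho^2$. The product of the largest $m$ is at most $(\sqrt8\rho)^m$, so the $m$th singular value is at least $\rho/3$. The same lower bound holds for $W$ itself. Thus there is $Z\in\mathbb R^{2m\times m}$ with $\|Z\|_{\rm op}\le3/\rho$ such that $Q=WZ$ has orthonormal columns.

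Let $R=(H_0-L)W$, and denote the rows of $H_0$ by $h_j$. Then

$$
Q^Th_j=Q^TL_j+Z^TR_j .
$$

Each column of $R$ has $\|\cdot\|_1$-norm at most one. By Markov's inequality, at least half of the indices $j$ satisfy both $|L_j|\le4\lambda$ and $\sum_t|R_{jt}|\le8m$. For these indices, $Q^Th_j$ is within $c_0\sqrt m$ of $\operatorname{conv}\{\pm8mZ^Te_t\}$. The vertices have norm at most $24m/\rho\le c_0m/\sqrt\Lambda$. This contradicts the assumption that the rows are spread. □

### 3.3. A block of columns

Let $H=(H_0,H_1)$ consist of the first $l$ rows of $\sqrt N V$, split after column $r$. Split $\Sigma=\operatorname{diag}(\Sigma_0,\Sigma_1)$ accordingly. Put $D=\operatorname{diag}(I_r,\Sigma_1)$, and let $x\sim N(0,D^2)$ be independent of $H$.

**Lemma 3.6.** *With probability at least $1-C\delta$, the matrix $H$ has the following properties:*

(a) *the rows of $H_0$ are spread;*

(b) $\|HD\|_{\rm op}\le C(\sqrt l+\tau)$ *and* $\|H_1\Sigma_1\|_{1,2}\le C\tau$;

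(c) $\mathbb E_x\,q_E(Hx)\ge\omega-C\delta\tau$ *for every subspace $E\subset\mathbb R^l$ with $\dim E\le r$.*

*Proof.* Part (a) follows from Lemma 3.3.

Put $n_0=r+\lceil r/\delta^2\rceil\le3\delta^2l$, and let $P$ project onto the coordinates beyond $n_0$. Then $\|PD\|_{\rm op}\le\delta\tau/\sqrt r$.

By (2.2), applied to the transpose of a Haar orthogonal matrix, we can write $H=S^{-1}\Gamma$ with $\Gamma$ Gaussian. Outside an event of probability $Ce^{-cl}$, we have $\|S^{-1}\|_{\rm op}\le2$, and (2.1) and concentration give (b) together with

$$
l^{-1/2}\|HPD\|_{\rm op}\le C\delta\tau/\sqrt r. \tag{3.3}
$$

For the second bound in (b), use $\|H_1\Sigma_1\|_{1,2}\le l^{-1/2}\|H_1\Sigma_1\|_F$.

Call $x$ *good* if $\|Hy\|_1\ge(1-C\delta)\beta|y|$ for all $y\in\mathbb R^{n_0}+\mathbb RPx$. For fixed $x$, apply (2.1) and (2.2) to this subspace, whose dimension is at most $n_0+1$. They show that $x$ fails to be good with $H$-probability at most $Ce^{-n_0/2}$. By Fubini's theorem and Markov's inequality, outside an $H$-event of probability $Ce^{-n_0/4}$,

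$$
\mathbb P_x(x\text{ is not good})\le e^{-n_0/4}.
$$

All the exceptional probabilities are at most $C\delta$.

Fix such an $H$ and any $E$. Apply Lemma 2.1 with $T=H$ and $m=0$. Realize $x=z+w$, where $w$ has conditional law $N(0,\Theta)$. By (i),

$$
\mathbb E|z|^2\le r+\tau^2,\qquad \mathbb E|D^{-1}w|^2\le r+\varepsilon/\sigma_n^2 .
$$

For small $\varepsilon$, both $\mathbb E|Pw|$ and $\mathbb E\|HPw\|_1$ are therefore at most $C\delta\tau$, the latter by (3.3). Also,

$$
\mathbb E\big[|z|\,1_{\{x\text{ is not good}\}}\big]\le\sqrt{r+\tau^2}\,e^{-n_0/8}\le C\delta\tau .
$$

Since $z+Pw=(I-P)z+Px$ lies in $\mathbb R^{n_0}+\mathbb RPx$, we obtain

$$
\mathbb E\|Hz\|_1\ge(1-C\delta)\beta\,\mathbb E|z|-C\delta\tau .
$$

Parts (ii) and (iii) of Lemma 2.1, with $\varepsilon\to0$, give (c). □

### 3.4. Proof of Theorem 3.1

Let $A'$ be the upper left $n\times l$ block of $A$. We shall prove

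$$
\mathbb P\big(d_r(A')\ge\omega-C\delta\tau\big)\ge1-C\delta. \tag{3.4}
$$

Condition on a matrix $H$ satisfying Lemma 3.6. Factor $H_1\Sigma_1=B_1O_1$, where $B_1$ is $l\times l$ and $O_1$ has orthonormal rows. Put $B=(H_0\Sigma_0,B_1)$. By orthogonal invariance and (2.2), the rows of $A'$ can be represented as

$$
Bu_i,\qquad u_i=S^{-1}\gamma_i,\qquad i\le n,
$$

where $S$ is formed from independent standard Gaussians $\gamma_1,\dots,\gamma_M\in\mathbb R^{r+l}$. Since $\Sigma_0\succeq I$, we can further write

$$
\gamma_i=\big(\Sigma_0^{-1}\xi_i+(I-\Sigma_0^{-2})^{1/2}\xi_i',\ \zeta_i\big)
$$

with independent standard Gaussians $\xi_i,\xi_i'\in\mathbb R^r$ and $\zeta_i\in\mathbb R^l$.

With probability at least $1-C\delta$, three things hold: the points $u_1,\dots,u_n$ are spread, $\|S^{-1}-I\|_{\rm op}\le C\sqrt{l/n}$, and the matrix with rows $(\xi_i,\xi_i',\zeta_i)$, $i\le n$, has operator norm at most $C\sqrt n$. Steps 1 and 2 take place on this event.

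Let $E$ be an $r$-dimensional subspace with

$$
d_r(A')=\frac1n\sum_iq_E(Bu_i).
$$

We may assume $d_r(A')\le\tau$, since otherwise the inequality in (3.4) holds.

*Step 1: removing the large singular values.* Take $L$ from Lemma 3.4, and replace its last $l$ columns by $B_1$. Then $L=(L_*,B_1)$ satisfies $\operatorname{range}(B-L)\subset E$ and $\|L\|_{1,2}\le C\Lambda^{3/2}\tau$. Put

$$
L^0=L_*\Sigma_0^{-1},\qquad L^1=L_*(I-\Sigma_0^{-2})^{1/2}.
$$

The map $H_0-L^0$ takes values in $E$. Let $O:\mathbb R^r\to E$ be an isometry in its polar decomposition, and replace $L^0$ by $L^0-O$. This changes $L^0$ by an $E$-valued map with $\|O\|_{1,2}\le1$. Afterwards,

$$
E=\operatorname{range}(H_0-L^0),\qquad |u|\le l\|(H_0-L^0)u\|_1. \tag{3.5}
$$

The mixed norms of $L^0,L^1,B_1$ are at most a deterministic number $\lambda=C\Lambda^{3/2}\tau\le n$. Set

$$
y_i=L^0\xi_i+L^1\xi_i'+B_1\zeta_i .
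$$

We have $q_E(Bu_i)=q_E(Lu_i)$ and $q_E(L\gamma_i)=q_E(y_i)$. By (2.3), replacing $Lu_i$ by $L\gamma_i$ costs at most $C\lambda\sqrt{l/n}$ on average. Hence, by (3.2),

$$
d_r(A')\ge\frac1n\sum_iq_E(y_i)-C\delta\tau,\qquad \frac1n\sum_i\|y_i\|_1\le C\lambda. \tag{3.6}
$$

*Step 2: reducing the number of parameters.* Put $k=\lceil\Lambda^7\tau^2/\delta^2\rceil$ and $k'=\min(k,r)$. Then $\lambda/\sqrt k\le1/2$. Let $F$ be the subspace given by Lemma 3.5 for $L^0$. By (2.4), there are orthogonal projections $P_0^*,P_1^*$ on $\mathbb R^r$, of rank at most $Ck'$, such that $F\subset\operatorname{range}P_0^*$ and

$$
\|L^\nu(I-P_\nu^*)u\|_1\le\frac{\lambda}{\sqrt k}|(I-P_\nu^*)u|,\qquad \nu=0,1.
$$

Using nets, choose orthogonal projections $P_\nu$ of the same ranks and matrices $K_\nu=K_\nu P_\nu$ with

$$
\|P_\nu-P_\nu^*\|_{\rm op}\le n^{-4},\qquad \|K_\nu-L^\nu P_\nu\|_{1,2}\le n^{-3}.
$$

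There are $O(k'l)$ parameters, each polynomially bounded in $n$. Thus $(P_0,P_1,K_0,K_1)$ can be taken from a family of size at most $\exp(Ck'l\Lambda)$ that does not depend on the sample.

By Lemma 3.5 and (3.5),

$$
\|(L^0-K_0)u\|_1\le\eta\,\|(H_0-L^0)u\|_1,\qquad \eta=C\lambda\sqrt{\Lambda/k}+2n^{-2}.
$$

Our choice of $k$ gives $\eta\lambda\le C\delta\tau$.

Let $\tilde E=\operatorname{range}(H_0-K_0)$. A best approximation to $y$ from $E$ has the form $(H_0-L^0)u$ and has norm at most $2\|y\|_1$. Replacing it by $(H_0-K_0)u$ shows that

$$
q_{\tilde E}(y)\le q_E(y)+2\eta\|y\|_1 .
$$

Together with (3.6) and (2.3), this yields

$$
d_r(A')\ge\mathcal G-C\delta\tau, \tag{3.7}
$$

where, with $b_i=K_0\xi_i+B_1\zeta_i+K_1\xi_i'$,

$$
\mathcal G=\inf_{N_0,N_1}\frac1n\sum_iq_{\tilde E}\big(b_i+N_0(I-P_0)\xi_i+N_1(I-P_1)\xi_i'\big).
$$

The infimum is over all matrices satisfying $\|N_\nu\|_{1,2}\le\lambda$ and $\|N_\nu u\|_1\le|u|$ for every $u$. The matrices $L^\nu(I-P_\nu)$ are admissible.

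*Step 3: concentration.* Fix a member of the finite family and condition on the vectors $P_1\xi_i'$. Modulo $\tilde E$, the vector $K_0\xi_i+B_1\zeta_i$ equals $H_0\xi_i+B_1\zeta_i$, which has the law of $Hx$. Adding a fixed vector cannot decrease the expected seminorm of a symmetric random vector. Lemma 3.6(c) therefore gives

$$
\mathbb E\,q_{\tilde E}(b_i)\ge\omega-C\delta\tau .
$$

Choose subgradients $s_i\in[-1,1]^l$, measurable in $b_i$, such that

$$
q_{\tilde E}(b_i+y)\ge q_{\tilde E}(b_i)+\langle s_i,y\rangle/l\qquad\text{for all }y.
$$

They are independent of the vectors $(I-P_0)\xi_i$ and $(I-P_1)\xi_i'$. The resulting linear term involving $N_0$ is at least

$$
-\lambda\max_{j\le l}\Big|\frac1n\sum_is_{ij}(I-P_0)\xi_i\Big|.
$$

Given the $s_i$, each vector in this maximum is Gaussian with covariance at most $I_r/n$. The expected maximum is at most $(\sqrt r+\sqrt{2\log l})/\sqrt n\le C\sqrt{l/n}$. The same argument applies to $N_1$. Consequently the conditional mean of $\mathcal G$ is at least $\omega-C\delta\tau$.

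Use again that $K_0$ and $H_0$ agree modulo $\tilde E$. By Lemma 3.6(b), $\mathcal G$ is a Lipschitz function of the remaining Gaussian variables, with constant

$$
\frac{l^{-1/2}\|HD\|_{\rm op}+2}{\sqrt n}\le\frac{C(1+\tau/\sqrt l)}{\sqrt n}.
$$

Apply Gaussian concentration, remove the conditioning, and take a union bound over the family. Outside an event of probability $e^{-l}$, all downward deviations are at most

$$
C\Big(1+\frac{\tau}{\sqrt l}\Big)\sqrt{\frac{k'l\Lambda}{n}}
\le C\sqrt{\frac{kl\Lambda}{n}}+C\tau\sqrt{\frac{r\Lambda}{n}}
\le C\delta\tau,
$$

by (3.2). With (3.7), this proves (3.4).

*Step 4: returning to $A$.* The number $d_r(A)$ is at least the average of $d_r$ over all $n\times l$ submatrices, and each of these has the law of $A'$. Hence (3.4) implies $\mathbb E(\omega-d_r(A))_+\le C\delta\tau$.

Now $d_r(A)\le\|A-A_r\|_1$, and (3.1) bounds the mean of the latter. Thus both choices $Z=d_r(A)$ and $Z=\|A-A_r\|_1$ satisfy

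$$
\mathbb E|Z-\omega|=\mathbb E(Z-\omega)+2\,\mathbb E(\omega-Z)_+\le C\delta\tau\le C\delta\omega. \qquad\square
$$

## 4. The Frobenius error of ℓ₁ minimizers

We now fix $r$ and a nonincreasing square-summable sequence $(\sigma_k)$ with $\sigma_{r+1}>0$. The matrix (1.2) uses its first $n$ terms. In this section $\Sigma$, $\tau$ and $\omega$ refer to the whole sequence, and $d=\max\{k:\sigma_k=\sigma_{r+1}\}$.

As in [12], a matrix $X$ is called *critical* if some subgradient of $\|A-\cdot\|_1$ at $X$ is normal to the manifold of matrices of the same rank as $X$. Every minimizer of (1.1) is critical.

**Theorem 4.1.** *Let $\eta_n\to0$ be nonnegative, and let $\mathcal C$ be the set of critical $X\in\mathcal M_{\le r}$ with $\|A-X\|_1\le d_r(A)+\eta_n$. Under the assumptions of this section, as $n\to\infty$,*

$$
\sup_{X\in\mathcal C}\frac{\|A-X\|_F}{\|A-A_r\|_F}\to1\qquad\text{in probability.}
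$$

We need the equality case of the Gaussian inequality. Let $g,h$ be independent standard Gaussian sequences, and put $h(y)=\sum_ky_kh_k$. Note that $\|h(y)\|_{L_1}=\beta|y|$.

**Lemma 4.2.** *Let $E$ be a space of integrable random variables, defined jointly with $h$, with $\dim E\le r$. Put $q(y)=\operatorname{dist}_{L_1}(h(y),E)$. Then $\mathbb Eq(\Sigma g)\ge\omega$. Equality implies $E=h(W)$ for an $r$-dimensional subspace $W\subset\mathbb R^d$.*

*Proof.* For $v>\sigma_{d+1}^2$, obtain $x^v$ from $\Sigma g$ by changing the first $d$ variances to $v$. For $m\in\mathbb R^d$, set

$$
Q(m,v)=\mathbb Eq(m+x^v),\qquad Q^*(m,v)=\beta\,\mathbb E|(m+x^v)_{>r}|.
$$

Both functions are smooth, are even and convex in $m$, and solve the heat equation $\partial_v=\frac12\Delta_m$. By Lemma 2.1,

$$
Q(m,v)\ge Q^*(|m|e_{r+1},v)\qquad\text{whenever }\mathbb E\alpha(m+x^v)=0. \tag{4.1}
$$

With $v_0=\sigma_{r+1}^2$, Jensen's inequality now gives $\mathbb Eq(\Sigma g)\ge Q(0,v_0)\ge Q^*(0,v_0)=\omega$.

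Suppose equality holds. Then $Q(0,\cdot)-Q^*(0,\cdot)$ has a minimum at $v_0$. By the heat equation, the Hessian $B=\nabla_m^2Q(0,v_0)\succeq0$ has trace $(d-r)\kappa$, where $\kappa=\partial_{r+1}^2Q^*(0,v_0)$.

The map $m\mapsto\mathbb E\alpha(m+x^{v_0})$ is odd and continuous. By the Borsuk–Ulam theorem, it has a zero on every centered sphere in every $(r+1)$-dimensional subspace. Letting the radius tend to zero in (4.1), we see that each such subspace contains a unit vector $u$ with $u^TBu\ge\kappa$. Thus the largest $d-r$ eigenvalues of $B$ are at least $\kappa$, and the other $r$ vanish.

Let $w\in\ker B$, and put $\bar q(m)=\mathbb Eq(m+(\Sigma g)_{>d})$. The distribution $\partial_w^2\bar q$ is a nonnegative measure whose integral against a Gaussian density is zero. Hence $\bar q$ is affine in direction $w$. Being nonnegative, it is constant in that direction. By Jensen's inequality, $|t|q(w)\le\bar q(tw)=\bar q(0)$ for all $t$, so $h(w)\in E$. Comparing dimensions completes the proof. □

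*Proof of Theorem 4.1.* Let $g^i$ and $h^j$ be the rows of $\sqrt MU$ and $\sqrt NV$, padded with zeros. By (2.2) and the law of large numbers, their empirical distributions on $\mathbb R^{\mathbb N}$ converge weakly, in probability, to the standard Gaussian product measure. By the subsequence principle, it suffices to treat deterministic sequences with this convergence property and arbitrary choices $X\in\mathcal C$, and to prove convergence along a further subsequence.

The norms $\|X\|_1$ are bounded. An Auerbach basis of the row space gives $X_{ij}=\langle a^i,b^j\rangle$, with $a^i,b^j\in\mathbb R^r$ and bounded averages of $|a^i|$ and $|b^j|$. Let $I,J$ be independent uniform indices. By tightness and Skorokhod's representation theorem, we may assume

$$
(g^I,a^I)\to(g,a),\qquad (h^J,b^J)\to(h,b)\qquad\text{almost surely},
$$

with the two sequences independent and $a,b$ integrable. Orthonormality of the columns of $U,V$ implies $\Sigma g^I\to\Sigma g$, $\Sigma h^J\to\Sigma h$ and $A_{IJ}\to h(\Sigma g)$ in $L_2$. Likewise, $\|A-A_r\|_1\to\omega$.

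Fatou's lemma gives $\mathbb E|h(\Sigma g)-\langle a,b\rangle|\le\omega$. By Lemma 4.2, the components of $b$ form a basis of some $h(W)$. Thus $\langle a,b\rangle=h(w)$, where $w\in W$ depends linearly and bijectively on $a$. With $P_W$ the orthogonal projection onto $W$,

$$
\omega\ge\beta\,\mathbb E|\Sigma g-w|\ge\beta\,\mathbb E|(I-P_W)\Sigma g|\ge\omega .
$$

The last inequality holds because the $k$th singular value of $(I-P_W)\Sigma$ is at least $\sigma_{r+k}$. Equality throughout forces $w=P_W\Sigma g$ and $\|(I-P_W)\Sigma\|_F=\tau$. In particular, $a$ and $b$ are nondegenerate Gaussian vectors.

It remains to exclude a few very large entries of $X$. Rescaling one row of $X$ is a tangent direction to the fixed-rank manifold. By criticality and convexity, setting that row to zero cannot lower the cost. Therefore

$$
\frac1N\sum_j|\langle a^i,b^j\rangle|\le\frac2N\sum_j|A_{ij}|\le2|\Sigma g^i|.
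$$

By Fatou's lemma and nondegeneracy of $b$, the left side is eventually at least $\kappa'|a^i|$, for some $\kappa'>0$ independent of $i$ and $n$. Hence $|a^I|^2$ is uniformly integrable. The same argument for columns applies to $|b^J|^2$.

It follows that $X_{IJ}\to\langle a,b\rangle$ in $L_2$, so $\|A-X\|_2\to\|(I-P_W)\Sigma\|_F=\tau$. Also $\|A-A_r\|_2\to\tau>0$. □

## 5. Conclusion

For independent Haar singular vectors and $r=o(n/\log^9n)$, one truncated SVD solves the $\ell_1$ approximation problem asymptotically for every spectrum, and the optimal value is given by (1.3). For fixed rank and a fixed square-summable spectrum, critical points of nearly optimal cost are nearly optimal in Frobenius norm.

We have not shown that gradient sampling reaches such points, and we have not treated outliers. It remains open whether the logarithmic factor in Theorem 3.1 can be removed, and whether Theorem 4.1 extends to growing rank.

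## References

[1] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *Proc. SODA*, 2019.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *J. ACM*, 58(3), 2011.

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

[4] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

[6] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 182, 2022.

[7] N. Gillis and S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 43(4), 2018.

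[8] E. D. Gluskin. The diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.*, 15, 1981.

[9] P. Gong, L. Lai, and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.

[10] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.

[11] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.

[12] S. Hosseini and A. Uschmajew. A gradient sampling method on algebraic varieties and application to nonsmooth low-rank optimization. INS Preprint No. 1624, University of Bonn, 2016, revised 2017.

[13] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 28, 2018.

[14] Y. Malykhin. Widths and rigidity. arXiv:2205.03453, 2022.

[15] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

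[16] Z. Song, D. P. Woodruff, and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. In *Proc. STOC*, 2017.

[17] Z. Song, D. P. Woodruff, and P. Zhong. Average case column subset selection for entrywise $\ell_1$-norm loss. In *Proc. NeurIPS*, 2019.
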